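# The Bilinear Noise Term in Continuous-Time Interval Observer Design: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time with measurement noise, the $L_1$- and $\mathcal H_\infty$-optimal interval observer designs of Khajenejad, Pati and Yong contain a bilinear term that the authors could not remove. We determine the computational price of this term for their three-gain observer, with constant gains in given coordinates. Let $k$ be the number of uncertainty channels. One linear program approximates the optimal $L_1$ and $\mathcal H_\infty$ gains of their comparison system within factors $(1+\epsilon)k$ and $(1+\epsilon)\sqrt k$, up to an additive error $1/R$. Here the optimum is over designs whose gains and inverse comparison matrix are bounded by $R$, and the running time is polynomial in the input length, $1/\epsilon$ and $\log R$. Conversely, unless P = NP, no polynomial-time algorithm achieves $(1-\epsilon)k$ or $(1-\epsilon)\sqrt k$ for any fixed $k\ge2$. The lower bound holds for linear plants, even if the returned observer is judged by its exact steady-state error.

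## 1 Introduction

Interval observers enclose the state of an uncertain system between upper and lower bounds computed from its measurements. These bounds are useful in monitoring and control only if they are close together, so the observer gains are usually chosen to minimize an induced norm from the noise widths to the interval widths. This paper asks how well that minimization can be done in polynomial time for continuous-time (CT) systems with noisy measurements.

### 1.1 Literature Review

For a single gain constrained to give positive error dynamics, Briat and Khammash [2] compute peak-to-peak optimal observers by linear programming and show that one gain is optimal for all output weightings. Wang, Lim and Shen [3] enlarge the design space to three gains $T,N,L$. Khajenejad, Pati and Yong [1] combine this structure with mixed-monotone decompositions and obtain $L_1$- and $\mathcal H_\infty$-optimal designs for bounded Jacobian systems, in the form of mixed-integer programs.

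The integer variables encode absolute values, which enter monotonically and can be replaced by slack variables. This device appears in [4], and efficient reformulations are the subject of [5]. In CT with measurement noise, however, a product of two design-dependent matrices remains. It is described as unavoidable in [1, Remark 3], without proof. We know of no earlier hardness result or approximation guarantee for this case.

We show that the polynomial-time approximation threshold for the $L_p$ gain is exactly $k^{1/p}$, in the sense of Problem 1 below and assuming P $\neq$ NP. Theorem 1 gives the algorithm for the CT comparison system of [1], including its nonlinear terms. Theorem 2 gives the matching lower bound for every fixed $k\ge 2$. It also rules out the factor $n^{1/p-\epsilon}$ for plants of order $n$ in which every sensor has its own noise.

Several tools come from other areas. The algorithm combines the linear program of a Markov decision process [6], disjunctive programming [7], and a geometric grid for one factor of a product, as in [8]. Losing a factor $k$ by summing $k$ objectives is standard in min–max optimization [9]. Deterministic policies of constrained or robust decision processes were proved hard using Hamiltonian cycles in [10] and disjoint paths in [11]. Copies of a disjoint-paths instance were used to amplify a gap in [12]. The main new step is to build a plant on which *every* stabilizing choice of real gains does essentially no better than some deterministic policy, although each state estimate may use all sensors and noise terms may cancel.

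## 2 Preliminaries

*Notation.* Inequalities and absolute values are entrywise. We write $\mathbf 1$ for the vector of ones, $\chi_j$ for the $j$th unit vector, $X_i$ for row $i$ of $X$, and $\|\cdot\|_p$ for the vector or induced matrix $p$-norm. A single row is always measured in the vector norm. The matrix $M^{\rm m}$ is obtained from a square matrix $M$ by taking absolute values off the diagonal. A matrix is Metzler if its off-diagonal entries are nonnegative.

**Proposition 1 (Metzler Matrices).** *Let $P$ be Metzler.*

(i) *$P$ is Hurwitz if and only if $Px<0$ for some $x\ge0$.*

(ii) *If $P$ is Hurwitz, then so are its principal submatrices, and $-P^{-1}\ge0$. In particular, $-Px\le -Px'$ implies $x\le x'$.*

(iii) *For every square $M$ and every $X$, we have $-M^{\rm m}|X|\le|MX|$.*

Parts (i) and (ii) are standard [13, Ch. 6], and (iii) is the triangle inequality.

**Proposition 2 (Two Disjoint Paths [14]).** *Given a digraph $H$ and distinct vertices $o_1,d_1,o_2,d_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $o_1$ to $d_1$ and from $o_2$ to $d_2$.*

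## 3 Problem Formulation

***System Dynamics.*** The CT plant of [1] is
$$\dot x=f(x)+Bu+Ww,\qquad y=h(x)+Du+Vv,$$
with $x\in\mathbb R^n$, $y\in\mathbb R^l$ and bounded Jacobians. The signals $w,v,u$ lie in known boxes, whose widths form the vector $\delta=(\delta_w,\delta_v,\delta_u)\in\mathbb R^k_{\geq0}$. We call its $k$ components *channels*.

The decompositions in [1] supply matrices $A,C,A_2,W_2$ and nonnegative matrices $F_\phi,F_\psi,F^x_\rho,F^w_\rho,F^u_\rho$. Together with $W$ and $V$, these are our data, and we assume they are rational. For a linear plant, $A_2$, $W_2$ and all the $F$'s vanish.

A *design* is a pair $N,L\in\mathbb R^{n\times l}$. It determines $T=I-NC$ and $M=TA-LC-NA_2$. By [1, Eqs. (29)–(30)], the width $e=\overline x-\underline x$ of the resulting interval satisfies $\dot e\le\tilde Ae+\tilde B\delta$, where
$$
\begin{aligned}
\tilde A&=M^{\rm m}+|T|F_\phi+|L|F_\psi+|N|F_\rho^x,\\
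\tilde B&=\big[\ |TW-NW_2|+|N|F^w_\rho,\quad |LV|+(|M|-M^{\rm m})|NV|,\quad |N|F^u_\rho\ \big].
\end{aligned}\tag{1}
$$
The bilinear term is $(|M|-M^{\rm m})|NV|$. (The constraint list of [1, Theorem 2] prints $NV$ for $|NV|$. We follow the comparison system from which that list is derived.)

**Definition 1 (Comparison Gain).** A design is *stabilizing* if $\tilde A$ is Hurwitz. In that case, let $G=-\tilde A^{-1}\tilde B$ and $\gamma_p=\|G\|_p$.

The comparison system is positive, so $\gamma_1$ and $\gamma_2$ are its $L_1$ and $\mathcal H_\infty$ gains [15]. These are the objectives in [1, Theorem 2].

**Definition 2 (Exact Gain).** For a linear plant without input and a stabilizing design, let $K=MN+L$ and
$$G^{\rm ex}=-(M^{\rm m})^{-1}\big[\,|TW|,\ |KV|\,\big]+\big[\,0,\ |NV|\,\big],\qquad \gamma_p^{\rm ex}=\|G^{\rm ex}\|_p.$$

By [1, Eqs. (31)–(32)], the actual width converges to $G^{\rm ex}\delta$. Since $|KV|\le|M||NV|+|LV|$, we have $0\le G^{\rm ex}\le G$.

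**Definition 3 (Bounded Designs).** A stabilizing design is *$R$-bounded* if all entries of $N$ and $L$ have modulus at most $R$ and $\|\tilde A^{-1}\|_\infty\le R$. The infimum of $\gamma_p$ over these designs is $\gamma_p^*(R)$.

As $R\to\infty$, $\gamma_p^*(R)$ decreases to the unrestricted optimum. By Cramer's rule, a stabilizing rational design is $R$-bounded with $\log R$ polynomial in the bit lengths of the design and the data. Section 5 shows why some such bound is needed.

**Problem 1 (Approximate Optimal Design).** For which factors $\alpha$ is there a polynomial-time algorithm with the following property? Given the data and an integer $R\geq1$ in binary for which an $R$-bounded design exists, it returns a stabilizing rational design with
$$\gamma_p\le\alpha\,\gamma_p^*(R)+1/R.\tag{2}$$

## 4 Proposed Design and Its Optimality

### 4.1 Observer Design by Linear Programming

We first show that, for one given noise width, all components of the steady-state bound can be nearly minimized at once.

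**Theorem 1 (Upper Bound).** *Let $\delta\ge0$ be rational, let $1/\epsilon$ and $R$ be positive integers, and suppose that an $R$-bounded design exists. One linear program, of size polynomial in the input length, $1/\epsilon$ and $\log R$, yields a stabilizing design with*
$$G\delta\le(1+\epsilon)G'\delta+(nR)^{-1}\mathbf 1\tag{3}$$
*for the matrix $G'$ of every $R$-bounded design. For $\delta=\mathbf 1$, this design satisfies (2) with $\alpha=(1+\epsilon)k^{1/p}$ for all $p\in[1,\infty]$ simultaneously.*

**Proof.** Row $i$ of (1) depends only on $\theta=(N_i,L_i)$. Put $r_i(\theta)=-M_{ii}$ and $\mu_i(\theta)=|N_iV|\delta_v$. A stabilizing design has $M_{ii}\le\tilde A_{ii}<0$. Whenever $r_i\ge0$,
$$(\tilde B\delta)_i=\beta_i(\theta)+2r_i(\theta)\mu_i(\theta),$$
where $\beta_i\ge0$ collects the remaining terms. The function $r_i$ is affine. Each of $\beta_i$, $\mu_i$ and the entries of $\tilde A_i$ is an affine function plus a nonnegative combination of absolute values of affine functions.

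Let $\bar r\ge1$ and $\bar\mu$ be rational upper bounds, of polynomial length, for all $r_i$ and $\mu_i$ on the cube $\|\theta\|_\infty\le R$. Set $\zeta=1/(2nR^2)$ and $\ell_0=\zeta/(2\bar r)$. Let $\ell$ range over the levels $\ell_0(1+\epsilon)^j$, $j\geq0$, up to the first that is at least $\bar\mu$. Define
$$\Theta_{i\ell}=\{\theta:\|\theta\|_\infty\le R,\ r_i\ge0,\ \mu_i\le\ell\},\qquad c_{i\ell}=\beta_i+2\ell r_i+\zeta.$$
Consider the program
$$
\begin{aligned}
\min\ &\sum_{i,\ell}\pi_{i\ell}\,c_{i\ell}(\theta_{i\ell})\\
\text{s.t. }&\sum_{i,\ell}\pi_{i\ell}\,\tilde A_i(\theta_{i\ell})\le-\mathbf 1^\top,\quad \pi\ge0,\quad\theta_{i\ell}\in\Theta_{i\ell}\text{ if }\pi_{i\ell}>0.
\end{aligned}\tag{4}
$$
In the variables $\pi_{i\ell}$ and $\tilde\theta_{i\ell}=\pi_{i\ell}\theta_{i\ell}$, with a slack variable for each absolute value, this is a linear program of the stated size. The constraint $\|\tilde\theta_{i\ell}\|_\infty\le R\pi_{i\ell}$ makes the terms with $\pi_{i\ell}=0$ vanish.

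A *selection* consists of one level $\ell$ and one $\theta\in\Theta_{i\ell}$ for each $i$. It defines a design and a cost vector $c>0$ with $c\ge\tilde B\delta$. If it is stabilizing, its *value* is $-\tilde A^{-1}c\ge G\delta$. By Proposition 1,
$$x\ge0,\ \ \tilde Ax+c\le0\quad\Longrightarrow\quad\text{the selection is stabilizing, with value at most }x.\tag{5}$$

*Step 1: bounded designs give feasible points.* In an $R$-bounded design, round each $\mu_i$ up to the next level, which is at most $(1+\epsilon)\mu_i+\ell_0$. The resulting selection has $c\le(1+\epsilon)\tilde B\delta+2\zeta\mathbf 1$, so its value is at most the right-hand side of (3).

Any stabilizing selection with value $e'$ gives a feasible point of (4) with objective $\mathbf 1^\top e'$, by taking the weights $-\mathbf 1^\top\tilde A^{-1}$. The objective is nonnegative, so (4) has an optimal solution. Its value $J$ satisfies $J\le\mathbf 1^\top e'$ for every such $e'$.

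*Step 2: extracting a selection.* From an optimal solution, form
$$\bar A_i=\sum_\ell\pi_{i\ell}\tilde A_i(\theta_{i\ell}),\qquad \bar c_i=\sum_\ell\pi_{i\ell}c_{i\ell}(\theta_{i\ell}).$$
The matrix $\bar A$ is Metzler and $\mathbf 1^\top\bar A\le-\mathbf 1^\top$, so it is Hurwitz. The vector $\bar e=-\bar A^{-1}\bar c\ge0$ satisfies $\mathbf 1^\top\bar e\le-\mathbf 1^\top\bar A\bar e=J$.

Since $\bar A_i\neq0$ and $\bar A_i\bar e+\bar c_i=0$, each $i$ has a level with $\pi_{i\ell}>0$ and $\tilde A_i(\theta_{i\ell})\bar e+c_{i\ell}(\theta_{i\ell})\le0$. We return this selection. By (5), it is stabilizing and its value $\hat e$ satisfies $\mathbf 1^\top\hat e\le J$.

*Step 3: componentwise optimality.* Let $e'$ be the value of another stabilizing selection. Form a third selection by taking row $i$ from whichever of the two has the smaller $i$th value. By the Metzler property, it satisfies the hypothesis of (5) with $x=\min(\hat e,e')$. Hence
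$$\mathbf 1^\top\hat e\le J\le\mathbf 1^\top\min(\hat e,e'),$$
so $\hat e\le e'$. With Step 1, this proves (3).

Finally, $G\ge0$ and the unit $p$-ball lies in the unit cube. For $\delta=\mathbf 1$ we therefore get
$$\|G\|_p\le\|G\mathbf 1\|_p\le(1+\epsilon)k^{1/p}\|G'\|_p+1/R.\qquad\blacksquare$$

**Remark 1 ($L_1$ versus $\mathcal H_\infty$).** The tightness of the two designs of [1] is left uncompared there. If the actual $\delta$ is used in Theorem 1, then in no coordinate does an $R$-bounded design of either kind give a smaller steady-state bound, up to the tolerance in (3).

### 4.2 A Matching Lower Bound

We encode a digraph in a linear plant. A cycle through all marked vertices will let the observer spread its error evenly over $k$ channels. If no cycle contains two marked vertices, no design will achieve any substantial spreading.

#### 4.2.1 Construction of the Plant

**Lemma 1 (Marked Cycles).** *Given an instance $H$ of Proposition 2 and $k\ge2$, one can, in time polynomial in $k$ and the size of $H$, either recognize that $H$ is negative or construct a strongly connected digraph with the following properties. Its vertices are $1,\dots,m$, of which $1,\dots,k$ are marked. Its out-degrees are at most two, and $m\le kh$, where the integer $h$ is linear in the size of $H$. Moreover:*

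(Y) *if $H$ is positive, some simple cycle contains all marked vertices;*

(N) *if $H$ is negative, every simple cycle contains at most one marked vertex.*

**Proof.** Take copies $H^1,\dots,H^{k-1}$ of $H$, marked vertices $1,\dots,k$, and vertices $1',\dots,k'$. Add the arcs $k\to k'$ and $1'\to1$ and, for each $j<k$,
$$j\to o_1^j,\qquad d_1^j\to j+1,\qquad (j+1)'\to o_2^j,\qquad d_2^j\to j'.$$
Two disjoint paths in each copy give the cycle in (Y).

The four displayed arcs are the only arcs into or out of the two parts on either side of $H^j$. A simple cycle containing marked vertices $j<i$ meets both parts, so it uses each of these arcs exactly once, in the displayed order. It therefore contains disjoint paths from $o_1^j$ to $d_1^j$ and from $o_2^j$ to $d_2^j$ inside $H^j$. This proves (N).

Replace the outgoing arcs of each vertex by a binary tree with new unmarked interior vertices, which preserves (Y) and (N). Keep only the strong component of vertex $1$. If it misses a marked vertex, then $H$ is negative. $\blacksquare$

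Let $a(\nu)$ and $b(\nu)$ be the out-neighbors of vertex $\nu$, possibly equal. Choose an integer $\Gamma\ge20m$, so that $\Gamma\geq 40$, and set
$$\Lambda=\Gamma^3,\qquad\eta=\Gamma^{-5},\qquad\kappa=m/\Gamma,\qquad q_\nu=\begin{cases}1-1/\Gamma,&\nu\le k,\\1+1/\Lambda,&\nu>k.\end{cases}$$
Each vertex has states $x_0^\nu,\dots,x_5^\nu,s_\nu$. A marked vertex also has states $x_+^\nu,x_-^\nu$. There is one further state $x_*$. Omitting the terms in $x_\pm^\nu$ at unmarked vertices, the plant is
$$
\begin{aligned}
\dot x_0^\nu&=-x_0^\nu+q_\nu x_1^\nu+(x_+^\nu+x_-^\nu)/(2\Gamma),\\
\dot x_i^\nu&=-x_i^\nu+x_{i+1}^\nu\qquad(i=1,2,3),\\
\dot x_4^\nu&=-x_4^\nu+(1-\eta)x_1^\nu+\eta x_0^{a(\nu)},\\
\dot x_5^\nu&=-x_5^\nu+x_0^{b(\nu)},\\
\dot x_\pm^\nu&=-x_\pm^\nu\pm s_\nu,\\
\dot x_*&=-x_*+\Lambda x_0^1,\\
\dot s_\nu&=\Lambda\big(x_4^\nu-(1-\eta)x_3^\nu-\eta x_5^\nu\big),\qquad y=s+Vv.
\end{aligned}\tag{6}
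$$
Its order is $n=7m+2k+1\le10m$. We allow any $V\in\mathbb R^{m\times n_v}$ with $k\le n_v\le m$ whose rows are of the form $\chi_j^\top$ and satisfy $V_\nu=\chi_\nu^\top$ for $\nu\le k$. This includes a choice with exactly $k$ channels, as well as $V=I$. Entries of vectors and rows of matrices are labeled like the states.

Write (6) as $\dot x=A_0x+B_0s$, $\dot s=D_0x$, so that $C=[\,0\ \ I\,]$. Partitioning $N$ and $L$ accordingly gives
$$M=\begin{bmatrix}M_0&B_0-L_x\\(I-N_s)D_0&-L_s\end{bmatrix},\qquad M_0=A_0-N_xD_0.\tag{7}$$

**Lemma 2 (A Good Design).** *In case (Y), there is a stabilizing design with entries in $\{0,\pm1,1/\Lambda\}$ such that $\gamma_p\le(1+6\kappa)\Lambda k^{-1/p}$ for all $p\in[1,\infty]$.*

**Proof.** Choose $\sigma(\nu)\in\{a(\nu),b(\nu)\}$ to follow the cycle in (Y) at its vertices, and a shortest path to that cycle elsewhere. Put $t_\nu=0$ if $\sigma(\nu)=a(\nu)$, and $t_\nu=1$ otherwise. Take $N_s=L_s=I$ and $L_x=B_0$. Let $N_x$ have the entry $t_\nu/\Lambda$ in row $x_3^\nu$ and column $\nu$, and zeros elsewhere.

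Then $\tilde A=\operatorname{diag}(M_0,-I)$. In $\tilde AG+\tilde B=0$, we have $G_s=3V$ and $G_\pm^\nu=\chi_\nu^\top$. Eliminating the rows $2,\dots,5$ at vertex $\nu$ gives
$$G_1^\nu=(1-t_\nu)G_0^{a(\nu)}+t_\nu G_0^{b(\nu)}+\big(2\Gamma^2t_\nu(1-t_\nu)+2t_\nu^2/\Lambda\big)V_\nu.\tag{8}$$
This identity holds for any $t_\nu\in[0,1]$, and it displays the role of the bilinear term, which penalizes fractional $t_\nu$. For our choice,
$$G_0^\nu=q_\nu\big(G_0^{\sigma(\nu)}+2t_\nu V_\nu/\Lambda\big)+\chi_\nu^\top/\Gamma,\tag{9}$$
where the last term is present only for $\nu\le k$.

A product of at most $m$ factors $q_\nu$ is at most $1+2m/\Lambda\le1+\Gamma^{-2}$. The product $Q$ around the cycle thus satisfies
$$Q\le\frac{1+\Gamma^{-2}}{1+k/\Gamma},\qquad\text{so}\qquad 1-Q\ge\frac k\Gamma\cdot\frac{1-\kappa}{1+\kappa}>0.$$
Because $Q<1$, the same elimination gives a nonnegative solution of $\tilde Ax=-\mathbf 1$. Hence the design is stabilizing.

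Let $p'$ be the exponent conjugate to $p$. Applying (9) once around the cycle gives
$$\|G_0^1\|_{p'}\le\frac{1+\Gamma^{-2}}{1-Q}\Big(\frac{k^{1-1/p}}\Gamma+\frac{2m}\Lambda\Big)\le\frac{(1+\kappa)^3}{1-\kappa}k^{-1/p}\le(1+5\kappa)k^{-1/p}.$$
Taking $p=1$ shows that the entries of $G_0^1$ are at most $1$. Every vertex reaches vertex $1$ in fewer than $m$ steps of $\sigma$. By (9), the entries of each $G_0^\nu$ are then at most $\big((1+1/\Lambda)(1+2/\Lambda)\big)^m\le2$.

Consequently, all entries of $G$ outside the row $G_*=\Lambda G_0^1$ are at most $3$. Their sum is at most $30m^2\le\Gamma^2\le\kappa\Lambda/k$. The triangle inequality completes the proof. $\blacksquare$

#### 4.2.2 Error Dynamics under Arbitrary Gains

Now fix any stabilizing design for (6) and any $\delta$ with $\mathbf 1\le\delta\le\Gamma\mathbf 1$. Define
$$E=-(M^{\rm m})^{-1}|KV|\le G^{\rm ex},\qquad\Xi=N_xV,$$
$$z=E_x\delta,\qquad\lambda=|\Xi|\delta,\qquad\hat z=z-\lambda.$$
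Note that $\lambda_i\le\Gamma\|N_i\|_1$ and that $M_0^{\rm m}$ is Hurwitz. We first eliminate $L$ and $N_s$.

**Lemma 3 (Reduced Error System).** *We have*
$$-M_0^{\rm m}z\ge|M_0\Xi+B_0V|\delta.\tag{10}$$

**Proof.** The opposite signs in the equations for $x_\pm^\nu$ give $A_0B_0=-B_0$, and clearly $D_0B_0=0$. Thus $X=\begin{bmatrix}B_0V\\V\end{bmatrix}$ satisfies $AX=0$ and $CX=V$. The identity $MT+KC=TA$ gives $MTX=-KV$. By Proposition 1(ii)–(iii), $E\ge|TX|$, and in particular $E_s\ge|(I-N_s)V|$.

By (7), $K_x+(B_0-L_x)(I-N_s)=M_0N_x+B_0$. Therefore
$$-M_0^{\rm m}E_x=|K_xV|+|B_0-L_x|E_s\ge|M_0\Xi+B_0V|.$$
Multiplying by $\delta$ proves the claim. $\blacksquare$

Row $\nu$ of $D_0$ is supported on $x_3^\nu,x_4^\nu,x_5^\nu$. Its entries sum to zero, and their absolute values sum to $2\Lambda$. Call the states $x_0^\nu,x_1^\nu,x_\pm^\nu,x_*$ *outer*. Their rows of $A_0$ vanish on all these supports, so
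$$(M_0^{\rm m})_i=(A_0)_i+|N_i||D_0|\qquad\text{for outer }i.\tag{11}$$

**Lemma 4 (Outer States).** *We have $\hat z\ge\mathbf 1$ and $\hat z_\pm^\nu\ge\delta_\nu$. Every outer state $i$ satisfies $\hat z_i\ge\sum_{j\ne i}(A_0)_{ij}z_j$.*

**Proof.** Sums below run over the $x$-states. We claim that
$$-M_0^{\rm m}(\mathbf 1+\lambda)\le|M_0\Xi+B_0V|\delta.\tag{12}$$
In a row other than $x_\pm^\nu$, the term $B_0V$ vanishes and $(M_0^{\rm m}\mathbf 1)_i\ge(M_0\mathbf 1)_i=(A_0\mathbf 1)_i\ge0$. There, (12) follows from Proposition 1(iii).

In a row $i=x_\pm^\nu$, put $S=\sum_{j\ne i}|M_{ij}|\lambda_j$. By (11), the left side of (12) equals $1+\lambda_i-2\Lambda\|N_i\|_1-S$. The right side is at least $\delta_\nu-\lambda_i-S$. Since $\lambda_i\le\Lambda\|N_i\|_1$, (12) holds in this row too. Comparing (12) with (10) yields $\hat z\ge\mathbf 1$.

For $i=x_\pm^\nu$, inequality (10) now gives
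$$z_i\ge\sum_{j\ne i}|M_{ij}|\hat z_j+\delta_\nu-\lambda_i\ge2\Lambda\|N_i\|_1+\delta_\nu-\lambda_i\ge\delta_\nu+\lambda_i.$$
For any outer $i$, (10) and (11) give $z_i\ge\sum_{j\ne i}(A_0)_{ij}z_j+2\Lambda\|N_i\|_1$, and the last term is at least $\lambda_i$. $\blacksquare$

The next lemma extends the penalty in (8) to arbitrary gains and to the exact error. Put $g=\min(\hat z,\Gamma\mathbf 1)$.

**Lemma 5 (Every Design Selects a Successor).** *There are choices $\sigma(\nu)\in\{a(\nu),b(\nu)\}$, depending on the design but not on $\delta$, such that $g_1^\nu\ge g_0^{\sigma(\nu)}$ for all $\nu$.*

**Proof.** Fix $\nu$ and drop it from the labels of its states. For $i\in\mathcal I=\{2,3,4,5\}$, put
$$t_i=\Lambda N_{i\nu},\qquad\varrho_i=\sum_{\nu'\ne\nu}|N_{i\nu'}|.$$
Let $\tau=\max(|t_2|,|t_3|,|t_4|)$. Choose $\sigma(\nu)=a(\nu)$ if $\tau\le1/2$, and $\sigma(\nu)=b(\nu)$ otherwise. The principal submatrix of $M_0$ on $\mathcal I$ is
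$$P=\begin{bmatrix}-1&1+(1-\eta)t_2&-t_2&\eta t_2\\0&-1+(1-\eta)t_3&1-t_3&\eta t_3\\0&(1-\eta)t_4&-1-t_4&\eta t_4\\0&(1-\eta)t_5&-t_5&-1+\eta t_5\end{bmatrix}.$$
The matrix $P^{\rm m}$ is Hurwitz. Indexing vectors by $\mathcal I$, we have $P\mathbf 1=-\chi_4-\chi_5$.

*Step 1: separating the two exits.* Put
$$g_a=(1-\eta)g_1+\eta g_0^{a(\nu)},\qquad g_b=g_0^{b(\nu)}.$$
In row $i\in\mathcal I$ of (10), apply the triangle inequality to the columns $j\notin\mathcal I$. Each such column contributes at least $|M_{ij}|\hat z_j$. The entries in these columns are those of $A_0$, together with entries of total modulus $2\Lambda\varrho_i$ from the other sensors, and the two groups occupy different columns. Since $\hat z\ge g\geq\mathbf 1$,
$$-P^{\rm m}z_{\mathcal I}\ge g_a\chi_4+g_b\chi_5+|P\Xi_{\mathcal I}|\delta+2\Lambda\varrho.$$
Define
$$\xi=-(P^{\rm m})^{-1}\chi_4,\qquad \xi'=-(P^{\rm m})^{-1}\chi_5,\qquad \omega=z_{\mathcal I}-g_a\xi-g_b\xi'.$$
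By Proposition 1, $\xi,\xi'\ge0$ and $\xi+\xi'\ge\mathbf 1$. Moreover,
$$-P^{\rm m}\omega\ge|P\Xi_{\mathcal I}|\delta+2\Lambda\varrho,\tag{13}$$
and Lemma 4 gives
$$\hat z_1\ge z_2=g_a\xi_2+g_b\xi_2'+\omega_2.\tag{14}$$

*Step 2: any use of sensor $\nu$ has a cost.* From (13) and Proposition 1, $\omega\ge\lambda_{\mathcal I}\ge0$. Row $i$ of (13) then gives $(1+|t_i|)\omega_i\ge2\Lambda\varrho_i$. Also, $\lambda_i\ge\|\Xi_i\|_1\ge|t_i|/\Lambda-\varrho_i$. Hence
$$|t_i|\le\Lambda\omega_i+\tfrac12(1+|t_i|)\omega_i,\qquad\text{so}\qquad\omega_i\ge\frac{\min(1,|t_i|)}{2\Lambda}.\tag{15}$$
If $|t_2|\le1/2$, row 2 of (13) gives $\omega_2\ge\omega_3/2$. If $|t_3|\le1/2$, then
$$\frac{1-t_3}{1-(1-\eta)t_3}\ge1-2\eta|t_3|\ge\frac12,\tag{16}$$
and row 3 gives $\omega_3\ge\omega_4/2$.

If $|t_2|$ or $|t_3|$ exceeds $1/2$, apply (15) to the first such index to get $\omega_2\ge1/(8\Lambda)$. Otherwise $\omega_2\ge\frac14\max(\omega_2,\omega_3,\omega_4)$. In all cases,
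$$\omega_2\ge\frac{\min(1,\tau)}{8\Lambda}.\tag{17}$$

*Step 3: the case $\tau>1/2$.* By (14) and (17), $\hat z_1\ge\min(g_a,g_b)+1/(16\Lambda)$. We also have $g_a\ge g_1-\eta\Gamma>g_1-1/(16\Lambda)$. If $g_1<g_b$, these inequalities give $\hat z_1>g_1$. But $g_1<g_b\le\Gamma$ also implies $g_1=\hat z_1$, a contradiction. Hence $g_1\ge g_b$.

*Step 4: the case $\tau\le1/2$.* Row 3 of $P^{\rm m}\xi=-\chi_4$ and (16) give $\xi_3\ge(1-2\eta\tau)\xi_4$. Row 4 gives
$$(1+|t_4|)\xi_4\ge1+(1-\eta)|t_4|\xi_3\ge1+(1-2\eta)|t_4|\xi_4,$$
so $\xi_4\ge1/(1+2\eta\tau)\geq1-2\eta\tau$. Since $|1+(1-\eta)t_2|+|t_2|\ge1$, row 2 gives $\xi_2\ge\min(\xi_3,\xi_4)\ge1-4\eta\tau$. Using (14), (17) and $g_a\le\Gamma$, we obtain
$$\hat z_1\ge g_a+\tau\Big(\frac1{8\Lambda}-4\eta\Gamma\Big)\ge g_a,$$
because $\Gamma\geq32$. Thus $g_1\ge g_a$, which rearranges to $g_1\ge g_0^{a(\nu)}$. $\blacksquare$

**Lemma 6 (No Good Design).** *In case (N), every stabilizing design admits $j\le k$ such that $\delta^j=\mathbf 1+(\Gamma-1)\chi_j$ satisfies*
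$$G_*^{\rm ex}\delta^j\ge\Lambda(\Gamma-m).\tag{18}$$
*In either case, (18) implies $\gamma_p^{\rm ex}\ge(1-2\kappa)\Lambda$ for all $p$.*

**Proof.** Follow the map $\sigma$ of Lemma 5 from vertex $1$. Within $m$ steps the walk reaches a simple cycle. Let $j$ be the marked vertex on this cycle, or $j=1$ if there is none. Since $\sigma$ does not depend on $\delta$, we may take $\delta=\delta^j$. Lemmas 4 and 5 give
$$\hat z_0^\nu\ge q_\nu g_0^{\sigma(\nu)}+\delta_\nu/\Gamma,\tag{19}$$
where the last term is present only for $\nu\le k$.

Let $\nu$ minimize $g_0^\nu$ on the cycle, and suppose that $g_0^\nu<\Gamma$. Then $g_0^\nu=\hat z_0^\nu\geq1$. If $\nu$ is unmarked, (19) gives $g_0^\nu\ge(1+1/\Lambda)g_0^\nu$. If $\nu=j$, it gives $g_0^\nu\ge(1-1/\Gamma)g_0^\nu+1$. Both are impossible, so $g_0^\nu=\Gamma$ throughout the cycle.

By (19), each step back toward vertex $1$ loses at most a factor $1-1/\Gamma$. Hence $g_0^1\ge\Gamma-m$, and Lemma 4 gives $z_*\ge\Lambda(\Gamma-m)$. This proves (18). The last assertion follows from $\|\delta^j\|_p\le\Gamma+m$. $\blacksquare$

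#### 4.2.3 Hardness of Observer Design

**Theorem 2 (Lower Bound).** *Fix $p\in[1,\infty)$ and a rational $\epsilon\in(0,1)$, and consider linear CT plants without input or process noise. Unless* P = NP, *no algorithm as in Problem 1 achieves*

(i) *$\alpha=(1-\epsilon)k^{1/p}$ on plants with $k$ channels, for any fixed $k\ge2$; or*

(ii) *$\alpha=n^{1/p-\epsilon}$ on plants of order $n$ with $V=I$.*

*Both statements remain true if $\gamma_p$ on the left side of (2) is replaced by the smaller quantity $\gamma_p^{\rm ex}$. The infima of $\gamma_p$ and $\gamma_p^{\rm ex}$ over all stabilizing designs are also NP-hard to approximate within these factors.*

**Proof.** (i) Given $H$, apply Lemma 1 and build (6) with $n_v=k$ and $\Gamma=\lceil20m/\epsilon\rceil$. This takes polynomial time, and $\kappa\le\epsilon/20$. By Lemmas 2 and 6,
$$
\begin{aligned}
\text{(Y):}&\quad\text{some stabilizing design has }\gamma_p^{\rm ex}\le\gamma_p\le(1+0.3\epsilon)\Lambda k^{-1/p},\\
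\text{(N):}&\quad\text{every stabilizing design has }\gamma_p\ge\gamma_p^{\rm ex}\ge(1-0.1\epsilon)\Lambda.
\end{aligned}
$$
The ratio of these bounds exceeds $(1-\epsilon)k^{1/p}$, which proves the statement about the infima.

By Cramer's rule, we can compute an integer $R$ of polynomial length such that every stabilizing design with entries in $\{0,\pm1,1/\Lambda\}$ is $R$-bounded. Run the supposed algorithm with this $R$, stopping it at its time bound. In case (Y), it returns a stabilizing design with
$$\gamma_p^{\rm ex}\le(1-0.7\epsilon)\Lambda+1<(1-0.1\epsilon)\Lambda.$$
This design violates (18) for every $j\le k$. In case (N), no stabilizing design does so. Stability and (18) can be checked in polynomial time, so the algorithm would decide the problem of Proposition 2.

(ii) Put $c=\lceil2/\epsilon\rceil$. Repeat the argument with $V=I$, with $k=(10h)^c$ marked vertices, and with $1/2$ in place of $\epsilon$. The reduction remains polynomial, and $10^c\le n\le10kh=k^{1+1/c}$. The excluded factor is therefore
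$$\tfrac12k^{1/p}\ge n^{1/p-2/c}\ge n^{1/p-\epsilon}.\qquad\blacksquare$$

**Remark 2 (The Sense in Which the Term Is Unavoidable).** Lemma 2 bounds the comparison gain, whereas Lemma 6 bounds the exact gain. Every performance measure between the two is therefore equally hard to optimize, so sharpening the estimates that lead to (1) does not remove the difficulty. Relaxing them to obtain a polynomial-time design method must, unless P = NP, lose a factor of nearly $k^{1/p}$ in actual performance on some plants.

## 5 Illustrative Example

The following plant shows, without any complexity assumption, that Theorem 1 cannot be stated for the unrestricted optimum. For $d\ge2$, consider
$$\dot x_1=0,\qquad\dot x_i=x_{i-1}\ \ (2\le i\le d),\qquad\dot x_*=-x_*+2^dx_d,$$
$$\dot s_i=x_i,\qquad y_i=s_i+v_i\qquad(1\le i\le d).$$
It has order $2d+1$ and $d$ channels. Write $e=G\mathbf 1$.

First, $\inf\gamma_p\le3$. Take $N_s=L_s=I$ and $L_x=0$, and let the only nonzero entries of $N_x$ be $N_{ii}=t^{2^{d-i}}$ with $t>0$. Then $\tilde A$ is triangular and Hurwitz, $G_s=3I$, $e_i=2iN_{ii}$ and $e_*=2^de_d$. Thus $\gamma_p\to3$ as $t\to0$.

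Now take any stabilizing design with $\gamma_p\le2^{d-1}/d$. Stability requires $N_{ii}>0$, and (1) gives
$$e_*\ge|2^d-N_{*d}|\,e_d+2|N_{*d}|\ge2^d\min(e_d,2),$$
$$e_i\ge\frac{|1-N_{i,i-1}|}{N_{ii}}\,e_{i-1}+2\|N_i\|_1,$$
where the first term of the second line is absent for $i=1$. Since $e_*\le d\gamma_p\le2^{d-1}$, we have $e_d\le1/2$. Whenever $i\geq2$ and $e_i\le1$, the second line gives $N_{ii}\le e_i/2$ and $|1-N_{i,i-1}|\ge1/2$, and hence $e_{i-1}\le e_i^2$. It follows that
$$0<N_{11}\le e_1\le 2^{-2^{d-1}}.$$
Thus every rational design within a factor $2^{d-1}/(3d)$ of the unrestricted optimum has an entry whose denominator needs at least $2^{d-1}$ bits.

## 6 Conclusion and Future Work

For the CT three-gain observer of [1] in given coordinates, with $k\ge2$ channels and assuming P $\ne$ NP, the approximation threshold in Problem 1 is exactly $k$ for the $L_1$ gain and $\sqrt k$ for the $\mathcal H_\infty$ gain. One linear program approaches both thresholds. The difficulty comes from balancing several channels: for one known noise width, the same program nearly minimizes every component of the steady-state bound among bounded designs.

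Two questions remain open. Theorem 1 competes with the optimum of the comparison system, and we do not know whether the optimum of the exact gain can be approximated within any factor depending only on $k$. We also have not determined the threshold when the coordinates are optimized together with the gains.
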